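\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\proc}[1]{\textsf{#1}}
\newcommand{\depth}{\mathrm{depth}}

\begin{document}

\title{Distributed Minimum Spanning Trees in Near-Optimal Time\\ with $o(n\log n)$ Expected Messages on Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized (Monte Carlo) algorithm for the minimum spanning tree (MST) problem in the synchronous $KT_0$ CONGEST model, where $n$ is known and the weights are polynomially bounded integers. On a network with $n$ nodes, $m$ edges, and diameter $D$, it finds the MST in $\tilde O(D+\sqrt n)$ rounds with high probability, and the expected number of messages is
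\[
O\left(\min\left\{m+n\log n,\;\; m(\log\log n)^2+n\log n\cdot\frac{\log\log\log n}{\log\log n}\right\}\right).
\]
This sharpens the $\tilde O(m)$ message bound of Pandurangan, Robinson, and Scquizzato [STOC 2017] and the $O(m\log n+n\log n\log^*n)$ bound of Elkin [J.\ ACM 2020]. When $m=o(n\log n/(\log\log n)^2)$ it is $o(n\log n)$, and so falls below the bound of Gallager, Humblet, and Spira [TOPLAS 1983]. To our knowledge, no polynomial-time algorithm had done this before.

The algorithm inspects the bits of the weights, and we show that this cannot be avoided. There are networks of maximum degree three on which every algorithm that only copies and compares weights, with $O(1)$ weights per message, sends $\Omega(n\log n)$ messages in expectation. This holds even with randomization, known topology, and unlimited time.
\end{abstract}

\section{Introduction}\label{sec:intro}

The study of distributed minimum spanning tree (MST) construction goes back to Gallager, Humblet, and Spira~\cite{GHS}. Their algorithm takes $O(n\log n)$ rounds and sends $O(m+n\log n)$ messages on a network with $n$ nodes and $m$ edges. Awerbuch~\cite{Awe} lowered the time to $O(n)$ with the same number of messages. Garay, Kutten, and Peleg~\cite{GKP} and then Kutten and Peleg~\cite{KP} obtained sublinear time on networks of small hop-diameter $D$, the latter reaching $O(D+\sqrt n\log^*n)$ rounds at the price of $O(m+n^{3/2})$ messages. That running time is optimal up to polylogarithmic factors, also for randomized algorithms~\cite{PR,DS}.

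Peleg and Rubinovich~\cite{PR} asked whether the message complexity of such a fast algorithm can be brought down towards $O(m+n\log n)$. Pandurangan, Robinson, and Scquizzato~\cite{PRS} showed that $\tilde O(D+\sqrt n)$ rounds and $\tilde O(m)$ messages are attainable together.\footnote{The notation $\tilde O$ hides factors polylogarithmic in $n$. Logarithms are to base $2$.} Elkin~\cite{Elk20} did so deterministically with $O(m\log n+n\log n\log^*n)$ messages, which is the best published message bound we know of for near-optimal time (see also~\cite{HHW,EG}).

Throughout this line of work, $m+n\log n$ has been the target. Its two terms have different standing. The bound $\Omega(m)$ applies to all algorithms in the model considered here, including Monte Carlo ones~\cite{KPPRT}. The bound $\Omega(n\log n)$ for synchronous networks comes from deterministic leader election on rings~\cite{FL}, an obstacle that randomization removes. It is noted in~\cite{PRS} that $O(m)$ messages suffice if the running time may be arbitrarily large. However, we know of no polynomial-time algorithm that sends $o(n\log n)$ messages on all bounded-degree networks. We give one, and it runs in near-optimal time.

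\subsection{Model and Definitions}\label{sec:model}

We use the synchronous CONGEST model~\cite{Pel}, as in~\cite{PRS}. The network is a connected graph $G=(V,E)$. Its edge weights are distinct positive integers bounded by a polynomial in $n$. Nodes have distinct $O(\log n)$-bit identifiers and private random bits, and they all start in the same round. A node initially knows $n$, its identifier, and the weights of its incident edges, but not the identifiers of its neighbors (the $KT_0$ assumption). In each round it may send one $O(\log n)$-bit message on each incident edge. At the end it must know which of its edges belong to the MST.

We write MSF for minimum spanning forest. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance. Throughout,
\[
\ell=\log\log n .
\]

\subsection{Our Results}\label{sec:results}

\paragraph{Distributed MST Algorithm}
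Our main result (Theorem~\ref{thm:main}) is an algorithm that w.h.p.\ computes the MST in $\tilde O(D+\sqrt n)$ rounds, and whose expected message complexity is
\begin{equation}\label{eq:main}
O\left(\min\left\{m+n\log n,\;\; m\ell^2+n\log n\cdot\frac{\log \ell}{\ell}\right\}\right).
\end{equation}
The second expression is our contribution. It is $o(n\log n)$ whenever $m=o(n\log n/\ell^2)$. The first comes from a routine combination of~\cite{GHS} and~\cite{Elk20}, which we use on denser networks. Table~\ref{table} compares the bound with earlier ones.

The guarantee differs in kind from that of~\cite{PRS}: the algorithm errs with polynomially small probability, and~\eqref{eq:main} bounds an expectation. We have not optimized the polylogarithmic factor in the running time, which is larger than that of~\cite{Elk20}.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Reference & Rounds & Messages\\
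\midrule
Gallager et al.~\cite{GHS} & $O(n\log n)$ & $O(m+n\log n)$\\
Awerbuch~\cite{Awe} & $O(n)$ & $O(m+n\log n)$\\
Kutten and Peleg~\cite{KP} & $O(D+\sqrt n\log^*n)$ & $O(m+n^{3/2})$\\
Pandurangan et al.~\cite{PRS} & $\tilde O(D+\sqrt n)$ & $\tilde O(m)$\\
Elkin~\cite{Elk20} & $O((D+\sqrt n)\log n)$ & $O(m\log n+n\log n\log^*n)$\\
Theorem~\ref{thm:main} (Monte Carlo) & $\tilde O(D+\sqrt n)$ & $O(m\ell^2+n\log n\cdot(\log\ell)/\ell)$ expected\\
\bottomrule
\end{tabular}
\caption{Distributed MST algorithms in the $KT_0$ model, with $\ell=\log\log n$.}\label{table}
\end{table}

\paragraph{Lower Bound}
The earlier algorithms in Table~\ref{table} do nothing with weights except copy and compare them, and they put $O(1)$ weights in a message. Theorem~\ref{thm:lb} shows that every such algorithm needs $\Omega(n\log n)$ expected messages on some networks of maximum degree three. The proof does not rest on symmetry breaking: it allows randomization, a leader, full knowledge of the topology, and unlimited time. Together the two theorems show that access to the bits of the weights lowers the message complexity of MST.

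\subsection{Other Related Work}\label{sec:related}

\paragraph{Techniques We Build On}
Fredman and Willard~\cite{FW} beat the comparison bound for sorting by packing several shortened keys into one word, and our saving has a similar origin. We shorten keys by hashing prefixes, as in randomized protocols for the greater-than function~\cite{Nis} and in signature sort~\cite{AHNR}. We check many hashed equalities at once, as in~\cite{FKNN}. Encoding a value by a waiting time is classical~\cite{FL}, and bottleneck paths were computed by repeated bucketing in~\cite{GT}.

Discarding non-MST edges inside low-diameter clusters is an idea of Elkin~\cite{Elk06}, and~\cite{PRS} uses clusters of geometrically growing radius. Our clusters are those of Miller, Peng, and Xu~\cite{MPX}. Haeupler and Wajc~\cite{HW} and Czumaj and Davies~\cite{CD} showed that the distance to the center of such a cluster is small at most scales, and Lemma~\ref{lem:cluster}(c) is a form of that fact. We also use the edge sampling of Karger, Klein, and Tarjan~\cite{KKT}, separator-based labels for path maxima~\cite{KK}, and short labels for common ancestors~\cite{AGKR}. Prim searches that stop at randomly chosen vertices appear in~\cite{BDE}.

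\paragraph{The $KT_1$ Variant}
If nodes know their neighbors' identifiers, the $\Omega(m)$ bound fails. King, Kutten, and Thorup~\cite{KKT15} find the MST with $O(n\log^2n/\log\log n)$ messages, and time--message trade-offs appear in~\cite{GP,IKM}. These results help on dense networks. None of their bounds is $o(n\log n)$.

\section{High-Level Overview of the Algorithm}\label{sec:overview}

Bor\r{u}vka's algorithm spends $\Theta(n)$ messages to gain a factor of two. We aim to spend about as much to gain a factor of $K=\log^{\Omega(1)}n$. Let $T=\Theta(D+\sqrt n)$.

\subsection{First Part: Splitting the Problem}

Choose some vertices at random as \emph{sources}. The \emph{bottleneck value} of a vertex is the least threshold at which it becomes connected to a source. These values split the MST problem into small independent problems, called \emph{classes}, and one problem with a vertex for each source.

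Bottleneck values can be found by flooding from the sources, with heavier edges opening at later times. One flood reveals $x$ bits of every value. It costs $O(1)$ messages per edge and a factor $2^x$ in time. A first use of this split leaves us with two instances in which each component has $O(T)$ vertices, once known MST edges are contracted. This bounds the congestion in the second part.

\subsection{Second Part: Removing Cycles Scale by Scale}

To solve an instance, we maintain a forest and a set of extra edges that together contain its MSF. In iteration $i$ we form clusters that cut each edge with probability $O(K^{-i})$, and we remove all cycles inside the clusters. The cut edges become the new extra edges.

The previous iteration leaves about $n/K^{i-1}$ relevant edges, each typically at distance about $K^i$ from its cluster center. Sending them there would cost $nK$ messages. Instead we apply the split again. The classes are now so small that the hashed prefixes of all their weights fit in one message. In the remaining problem, the center receives a small sample of the edges. Most other edges then learn that they are useless by exchanging a few bits with the center, and many edges share each message.

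At the largest scales little time is left, and a flood can reveal only a few bits. This causes the factor $\log\ell$ in~\eqref{eq:main}.

\section{Description and Analysis of the Algorithm}\label{sec:algo}

We assume that $n$ exceeds a suitable constant. Once a leader has been elected, the algorithm follows a fixed schedule that gives each procedure the time it needs w.h.p.

A \emph{failure} is a violation of one of the w.h.p.\ statements below, including an error of the fingerprint test in Lemma~\ref{lem:compare}. There are polynomially many such events, so the probability of any failure is at most $n^{-c}$ for a constant $c$ of our choice. We compute expectations for the idealized execution in which no procedure runs out of time and no fingerprint errs. The real execution agrees with it unless a failure occurs, and it never sends more than a fixed polynomial number of messages. For large $c$, failures therefore add $O(1)$ to the expectation.

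We use two standard tools.

\medskip\noindent\textbf{Pipeline}~\cite{GKP,Pel}. Suppose the edges of a weighted multigraph on at most $\nu$ labels are stored at the nodes of a rooted tree of depth $d$. Then the root can learn the MSF of the multigraph in $O(d+\nu)$ rounds. Stored edges move only towards the root, and there are $O(1)$ further messages per tree edge. By retracing the paths, the root can notify the holders of the MSF edges at no greater cost.

\medskip\noindent\textbf{Lazy probing} (after~\cite{GHS}). To find its lightest edge leaving its fragment, a node tests its next $1,2,4,\dots$ untested or still outgoing edges in order of weight, until it finds an outgoing one or runs out. An edge found to be internal is never tested by that node again. A search that finds $z$ internal edges makes at most $2z+1$ tests and takes $O(\log n)$ rounds. Thus $j$ merging phases on $m'$ edges spend $O(m'+jn)$ messages on tests.

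\subsection{Forming Clusters: Procedure \proc{Cluster}}

\begin{lemma}\label{lem:cluster}
Let $G'$ be a spanning subgraph of $G$ and let $1/\beta$ be a positive integer. Procedure $\proc{Cluster}(G',\beta)$ partitions $V$ into clusters, each spanned by a rooted tree in $G'$. It declares some edges of $G'$ \emph{cut}, among them all edges between clusters. It sends $O(|E(G')|)$ messages, and w.h.p.\ its running time and all depths are $O(\beta^{-1}\log n)$. With $r(v)=\depth(v)+1/\beta$, the following hold.
\begin{enumerate}
\item[(a)] Each edge is cut with probability at most $3\beta$.
\item[(b)] Every node joined to $v$ by a path of uncut edges has depth less than $r(v)$.
\item[(c)] We have $\beta\,\E[r(v)]\le 3+2\bigl(g_v(\beta/2)-g_v(\beta)\bigr)$, where $g_v$ is a nonincreasing function with values in $[0,1+\ln n]$ that depends only on $G'$ and $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
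Let $d$ denote hop distance in $G'$. Each node $y$ draws $\delta_y=\lfloor\xi_y/\beta\rfloor$, where the $\xi_y$ are independent exponential variables of mean $1$. Node $v$ joins the center $y$ that maximizes $\delta_y-d(v,y)$, with ties broken by identifier.

As in~\cite{MPX}, shortest paths from a node to its center stay in its cluster, so $\depth(v)$ is the distance from $v$ to its center. W.h.p.\ all $\delta_y$ are at most some $\Delta=O(\beta^{-1}\log n)$, and then so are all depths. To find the clusters, node $y$ starts a wave at time $\Delta-\delta_y$ unless it was reached earlier, and each node forwards only the first wave that reaches it.

Each center also sends a uniform offset $o\in\{0,\dots,1/\beta-1\}$ with its wave. An edge inside a cluster is cut if $\lfloor\beta(\depth+o)\rfloor$ differs at its two ends. This gives (b), and it cuts an edge with probability at most $\beta$.

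For (a), fix an edge $uv$, a node $y$, and all shifts except $\delta_y$. There is a threshold $\theta\ge0$ such that $u$ joins $y$ exactly when $\delta_y\ge\theta$. If $\delta_y\ge\theta+2$, then $v$ joins $y$ as well. Given that $u$ joins $y$, the probability that $v$ does not is therefore at most $1-e^{-2\beta}\le2\beta$. Summing over $y$ proves (a).

For (c), put $Y_\beta=\max_y(\xi_y-\beta d(v,y))$ and $g_v(\beta)=\E[Y_\beta]$. This function is nonincreasing and lies between $0$ and $\E[\max_y\xi_y]\le1+\ln n$. If $z$ is the center of $v$, then
\[
\xi_z-\beta d(v,z)\ge Y_\beta-\beta
\qquad\text{and}\qquad
\xi_z-\tfrac{\beta}{2}d(v,z)\le Y_{\beta/2}.
\]
Subtracting gives $\beta\,\depth(v)\le2(Y_{\beta/2}-Y_\beta)+2\beta$, and (c) follows by taking expectations.
\end{proof}

\begin{lemma}\label{lem:leader}
W.h.p., a leader and a breadth-first search (BFS) tree of $G$ can be found in $\tilde O(D)$ rounds. The expected number of messages is $O(m+n\ell)$.
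\end{lemma}

\begin{proof}
Run $\proc{Cluster}(G,1/\lceil\log n\rceil)$ and keep the cluster trees and the edges between clusters. This subgraph has $O(n+m/\log n)$ edges in expectation and diameter $\tilde O(D)$ w.h.p.

On it we run the election of~\cite{KPPRT}. Each node becomes a candidate with probability $\Theta((\log n)/n)$, draws a random rank, and starts a flood with echo. A node takes part only in the flood of the smallest rank it has seen. Only the flood of smallest rank completes, and it does so in $\tilde O(D)$ rounds. The floods that a node joins are prefix minima of the candidates ordered by distance, so their expected number is $O(\ell)$. The leader then builds a BFS tree of $G$ with $O(m)$ messages.
\end{proof}

The leader computes and announces $m$ and $T$, where $T$ is the depth of the BFS tree plus $\lceil\sqrt n\,\rceil$. Thus $T=\Theta(D+\sqrt n)$.

\subsection{Growing Territories: Procedures \proc{Merge} and \proc{Flood}}

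A \emph{minor of depth $h$} is a weighted multigraph $J$ whose vertices, called \emph{cells}, are disjoint rooted trees of depth less than $h$ in the network. Its edges are network edges between different cells, with distinct positive $O(\log n)$-bit weights. Every node knows the \emph{name} of its cell, which is the identifier of the root.

Let some cells be designated as \emph{sources}. We add one imaginary source and join every cell to it by an imaginary edge. The weight of this edge is the cell's name plus a fixed number exceeding all real weights. Let $\cT$ be the MST of the graph in which all sources are identified.

The real edges of $\cT$ belong to the MSF of $J$. We call the trees they form in $J$ \emph{territories}. A territory either contains exactly one source or spans a component of $J$ that has no source. An edge of $J$ between two territories is a \emph{border edge}. Its fundamental cycle with respect to $\cT$ shows the following.
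\begin{equation}\label{eq:border}
\text{A border edge is heavier than all edges on the $\cT$-paths from its ends to their sources.}
\end{equation}

The \emph{bottleneck value} $b(v)$ of a cell $v$ is the minimum, over paths from $v$ to a source, of the largest weight on the path. For a source it is $0$. An edge $uv$ is a \emph{class edge} if its weight is less than $b(u)$, in which case $b(u)=b(v)$. The \emph{classes} are the components that the class edges form on the non-source cells.

All edges leaving a class $C$ weigh at least $b(C)$. An optimal path from $C$ must therefore leave by the edge of weight exactly $b(C)$. We call this the \emph{exit edge} of $C$, and its other end has a smaller bottleneck value. Any edge that is neither a class edge nor an exit edge has both ends joined to sources by lighter edges. Kruskal's algorithm now gives:
\begin{equation}\label{eq:classes}
\text{$\cT$ consists of the exit edges and the MSTs of the classes.}
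\end{equation}

We say that the sources are \emph{$s$-dense} if Prim's algorithm, started at any cell, reaches a source (possibly the imaginary one) within $s$ steps. Started at $v$, it first exhausts the class of $v$. Until it reaches a source, it adds only edges of $\cT$ of weight at most $b(v)$. So $s$-density has two consequences. Every class has at most $s$ cells, and the $\cT$-path from $v$ to a source has at most $s$ edges, none heavier than $b(v)$.

The order in which Prim's algorithm visits cells does not depend on the sources. Hence, if each cell is a source independently with probability $q$, the sources are $O(q^{-1}\log n)$-dense w.h.p.

\begin{lemma}\label{lem:merge}
Given a minor $J$ of depth $h$ with $s$-dense sources, $s\ge2$, Procedure \proc{Merge} finds the territories in $\tilde O(sh)$ rounds with $O(|E(J)|+n\log s)$ messages.
\end{lemma}

\begin{proof}
Run Bor\r{u}vka's algorithm with lazy probing, letting only fragments without a source select edges. Every selected edge is in $\cT$, so fragments have diameter $O(sh)$ in the network. A phase thus takes $\tilde O(sh)$ rounds and $O(n)$ messages besides the tests.

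We claim that an exit edge is added only after its class lies within a single fragment. Assume this holds at the start of a phase, and consider a fragment without a source. Let $C$ be the class of its cell closest to a source in $\cT$. Any other class that the fragment meets is attached by its exit edge. That class is therefore wholly inside the fragment, and all edges leaving it weigh more than $b(C)$. So the fragment selects a class edge of $C$ if it does not contain all of $C$, and the exit edge of $C$ otherwise.

This proves the claim. It also shows that the number of parts of an unfinished class at least halves in each phase. Hence $\lceil\log s\rceil+1$ phases suffice.
\end{proof}

\begin{lemma}\label{lem:flood}
Given a minor $J$ of depth $h$ with $s$-dense sources and an integer $x\ge1$, Procedure \proc{Flood} finds all bottleneck values and a rooted spanning tree of the nodes of each class. It takes $\tilde O(2^xsh)$ rounds and sends $O\bigl((1+\frac{\log n}{x})(n+|E(J)|)\bigr)$ messages.
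\end{lemma}

\begin{proof}
Write all weights in base $2^x$, with the same number $O(1+(\log n)/x)$ of digits. Stage $j$ finds the $j$-th most significant digit of every bottleneck value. At its start each cell knows the first $j-1$ digits of its value, which we call its \emph{prefix}. Prefixes are exchanged across the edges of $J$.

The stage has slots $y=0,1,\dots,2^x-1$, each lasting $\Theta(sh)$ rounds. For a cell with prefix $\pi$, an edge is \emph{open} in slot $y$ if the first $j$ digits of its weight are at most the string $\pi y$. A non-source cell \emph{fires} as soon as it has an open edge to a source, to a cell with a smaller prefix, or to a cell with the same prefix that has already fired in this stage. Firing is announced by a flood through the cell and across its edges in $J$, and each node forwards it once. A stage therefore costs $O(n+|E(J)|)$ messages.

We claim that a cell $v$ with prefix $\pi$ has fired by the end of slot $y$ exactly when the next digit of $b(v)$ is at most $y$. If $v$ has fired, the chain of firings gives a path of open edges to a source or to a cell with a smaller prefix. The first $j$ digits of $b(v)$ are then at most $\pi y$.

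Conversely, suppose these digits are at most $\pi y$. The $\cT$-path from $v$ to a source has at most $s$ edges, none heavier than $b(v)$, and its cells have prefixes at most $\pi$. Follow it until the first source or the first smaller prefix. All cells before that point fire, in reverse order, within $O(sh)$ rounds of the start of slot $y$.

So each cell reads its next digit from the clock. After the last stage, a flood from the exit edge of each class builds its spanning tree.
\end{proof}

\subsection{Many Comparisons in One Message: Procedure \proc{Compare}}

A \emph{sweep} of a rooted tree is a broadcast followed by a convergecast, with one message per edge in each direction. For an integer $a$ with $2\le a\le\lceil\sqrt{\log n}\,\rceil$, put
\[
Q=\left\lfloor\frac{\log n}{a\ell}\right\rfloor,
\qquad
t=\left\lceil\frac{\ell}{\log a}\right\rceil .
\]

\begin{lemma}\label{lem:compare}
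Suppose that $Q$ numbered pairs $(u_i,v_i)$ of $O(\log n)$-bit keys are held by nodes of a rooted tree, each holder knowing the roles of its keys. Procedure \proc{Compare} tells the root, correctly w.h.p., whether $u_i<v_i$, $u_i=v_i$, or $u_i>v_i$ for every $i$. It uses $O(t)$ sweeps in expectation and never more than $O(t+Q)$.
\end{lemma}

\begin{proof}
Let the keys have $W=O(\log n)$ bits. The root broadcasts a function from a universal hash family with range $Q^2W$. The function is described by $O(\log n)$ bits, and its values have $O(\ell)$ bits.

For each pair the root keeps an interval $[l,r]$, initially $[0,W+1]$. It maintains that the two prefixes of length $l$ have equal hashes, and that either $r=W+1$ or the two prefixes of length $r$ have different hashes. In one sweep it divides every interval into at most $a$ nearly equal parts, collects the hashes at the division points, and chooses a part that preserves the invariant. A message has $O(Qa\ell)=O(\log n)$ bits. After $O(t)$ sweeps, $r=l+1$ for every pair.

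Let $u_i'$ and $v_i'$ be the prefixes of the final length $l$, viewed as integers. If $u_i'=v_i'$, then either $l=W$ and the keys are equal, or the keys first differ in bit $l+1$. Fix a prime $P>2^W$ of $O(\log n)$ bits. In one more sweep the root chooses a uniform $z$ modulo $P$, and collects bit $l+1$ of each key together with the fingerprint
\[
\sum_{i=1}^{Q}(u_i'-v_i')z^i \bmod P .
\]
If the fingerprint is zero, the root answers from the collected bits. It errs with probability at most $Q/P$, which is polynomially small for a suitable $P$. If the fingerprint is nonzero, the root collects all keys in $O(Q)$ sweeps. This requires a hash collision on one of at most $QW$ pairs of distinct prefixes, so it has probability at most $1/Q$.
\end{proof}

\subsection{Discarding Heavy Edges: Procedure \proc{Filter}}

In this subsection $V$ is partitioned into clusters, each spanned by a rooted tree of depth $\tilde O(T)$. We are also given disjoint rooted trees of depth $\tilde O(T)$, called territories, each contained in one cluster. Every territory has a \emph{label} known to its nodes. Labels may repeat, and at most $2T$ distinct labels occur in a cluster.

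Let $Y$ be a set of edges, each joining two territories of the same cluster. In every cluster these edges define a multigraph on the labels, its \emph{label graph}. For the analysis, group the territories into \emph{blocks} so that no edge of $Y$ joins two blocks and each block lies in one cluster. Suppose that block $B$ has at most $M_B$ edges of $Y$, that they touch at most $N_B$ territories, and that all nodes of $B$ have depth less than $\rho_B$ in the cluster tree.

\begin{lemma}\label{lem:filter}
Let $0<p\le1$, and let $Q$ and $t$ be as in Lemma~\ref{lem:compare}. W.h.p., Procedure \proc{Filter} finds the MSF of every label graph in $\tilde O(T)$ rounds. Its expected number of messages is
\[
O\left(tn+|Y|+\sum_B\rho_B\left[\Bigl(p+\frac tQ\Bigr)M_B+\Bigl(\frac1p+t\Bigr)N_B\right]\right).
\]
\end{lemma}

\begin{proof}
\emph{Sampling.} Sample each edge of $Y$ independently with probability $p$. By Pipeline, the root of a cluster learns the MSF $A$ of the sampled edges of its label graph. This costs $O(n+p\sum_B\rho_BM_B)$ expected messages.

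Call an edge \emph{heavy} if its two labels are joined in $A$ by a possibly empty path of lighter edges, and \emph{light} otherwise. Heavy edges are not in the MSF. As in~\cite{KKT}, whether $e$ is light depends only on the sampling of lighter edges, and a light edge is in $A$ exactly when it is sampled. Thus $\Pr[e\in A]=p\Pr[e\text{ is light}]$. Since $A$ has at most $N_B$ edges from $B$, that block has at most $N_B/p$ light edges in expectation.

Once the light edges are identified, a second Pipeline finishes the task with $O(n+\sum_B\rho_BN_B/p)$ expected messages. It remains to identify them.

\emph{Batches.} Call each end of an edge of $Y$ an \emph{item}. Process each territory tree from the leaves up. A node adds its own items, and the bundles passed up by its children, one at a time to a current bundle. Whenever that bundle has at least $Q/2$ items, the node closes it as a \emph{batch}. The remainder is passed up, and the root closes it if it is nonempty. Only counts are transmitted.

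Each batch has at most $Q$ items and spans a subtree of its territory. These subtrees are edge-disjoint, and one sweep of each numbers its items. Block $B$ has at most $4M_B/Q+N_B$ batches.

\emph{Servers.} Now process the cluster tree from the leaves up, counting the batches closed in each subtree that have no server yet. A node becomes the \emph{server} of all these batches if there are at least $2T$ of them, or if it is the root. Each tree edge then separates fewer than $2T$ batches from their server. By pipelining, all batches can exchange one message with their servers in $\tilde O(T)$ rounds.

The root sends $A$ to the other servers along the cluster tree, also in $\tilde O(T)$ rounds. Since $|A|<2T$, we can charge this to the batches at a cost of at most $\rho_B$ each.

\emph{Codes.} Every server computes the same centroid decomposition of each tree of $A$, treating isolated labels as one-vertex trees. Order the children of each centroid by nonincreasing size. The \emph{code} of a label is the name of its top centroid, followed by the ranks along the path down to it in the decomposition. There are at most $\log n$ ranks. Their product is at most $n$, because a child of rank $r$ has at most a $1/r$ fraction of its parent's size. With self-delimiting integers, a code therefore has $O(\log n)$ bits.

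The codes of two labels $y$ and $z$ reveal whether they lie in the same tree of $A$. If so, they also reveal the depth $j$ of their lowest common ancestor in the decomposition, which lies on the path of $A$ between $y$ and $z$. Let $\theta(y,j)$ be the largest weight on the path of $A$ from $y$ to its ancestor of depth $j$, or $0$ if this path is empty. An edge $e$ with labels $y,z$ is heavy exactly when they lie in the same tree and $w(e)$ exceeds both $\theta(y,j)$ and $\theta(z,j)$.

\emph{Testing.} Regard the subtree of a batch, together with the path to its server, as one tree. Each batch fetches the code of its label, and codes are exchanged across the edges of $Y$. Each item now knows its index $j$, if it has one. All indices of a batch reach the server in a single message of $O(Q\ell)$ bits. One call to \proc{Compare} then tests the weights of the items against the thresholds held by the server. Finally the two ends of each edge exchange their outcomes.

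The expected cost is $O(tn+|Y|)$, plus $O(t\rho_B)$ for each batch of block $B$. Each of the $O(t+Q)$ sweeps takes $\tilde O(T)$ rounds for all batches together.
\end{proof}

\subsection{Removing the Cycles Inside Clusters: Procedure \proc{Reduce}}

\begin{definition}\label{def:instance}
An \emph{instance} is a spanning subgraph $H$ of $G$, with distinct positive $O(\log n)$-bit weights, together with a forest of \emph{preset} edges that are lighter than all other edges of $H$. It must satisfy the following conditions.
\begin{enumerate}
\item Every node knows a name for its tree in the preset forest, called its \emph{color}.
\item Every component of $H$ has at most $2T$ colors.
\item Every component of $H$ comes with a rooted spanning tree of depth at most $T$.
\end{enumerate}
\end{definition}

An edge is \emph{redundant} if its ends are joined in $H$ by lighter edges. Equivalently, it is not in the MSF of $H$.

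Procedure \proc{Reduce} receives a forest $F\subseteq E(H)$, a set $X\subseteq E(H)\setminus F$, and a number $\beta\le1$ with $1/\beta=\tilde O(T)$. It also receives a partition of $V$ into clusters with rooted spanning trees of depth $\tilde O(T)$. Each cluster must lie within a component of $H$, and each component of $(V,F\cup X)$ must lie within a cluster.

For a component $B$ of $(V,F\cup X)$, let $\rho_B$ be one more than the largest depth of a node of $B$ in its cluster tree. Write $\rho(v)=\rho(e)=\rho_B$ for the nodes $v$ and edges $e$ of $B$, and set
\[
\Psi=\sum_{e\in X}\rho(e)+\beta\sum_{v\in V}\rho(v).
\]

\begin{lemma}\label{lem:reduce}
W.h.p., \proc{Reduce} turns $F\cup X$ into a forest in $\tilde O(T)$ rounds, deleting only redundant edges. It has two variants, with the following expected numbers of messages.
\begin{enumerate}
\item[(A)] $O\bigl(\ell\,(n+|X|)+\Psi\ell^2/\log n\bigr)$.
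\item[(B)] $O\bigl((1+\frac{\log n}{x})(n+|X|)+\Psi/\log^{1/10}n\bigr)$, for any integer $x\ge1$ with $2^x/\beta=\tilde O(T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Variant (A) uses $a=2$ and $Z=\log^2n$, so that $t=O(\ell)$ and $Q=\Theta((\log n)/\ell)$. Variant (B) uses $a=\lceil\sqrt{\log n}\,\rceil$ and $Z=\log^{1/5}n$, so that $t=O(1)$ and $Z^2=O(Q)$.

\emph{Step 1: Compressing the forest.} Mark each node with probability $\beta$. The \emph{terminals} are the marked nodes and the ends of the edges of $X$. Repeatedly peel off leaves of $F$ that are not terminals. A tree without terminals is a whole component of $(V,F\cup X)$; we keep it and consider it no further.

In what remains, the \emph{key nodes} are the terminals and the nodes of degree at least three. They divide the remaining edges into paths, called \emph{chains}, and a tree has at most twice as many chains as terminals. Removing the heaviest edge of every chain splits the trees of $F$, peeled parts included, into cells. Each cell contains one key node, which we make its root. Let $J$ be the minor on these cells whose edges are the removed edges and the edges of $X$.

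W.h.p.\ every path in $F$ without a marked node has length $O(\beta^{-1}\log n)$. So $J$ has depth $h=O(\beta^{-1}\log n)$. Peeling, scanning the chains, and announcing names take $O(h)$ rounds and $O(n+|X|)$ messages. We have $|E(J)|\le n+|X|$. If $M_B$ denotes the number of edges of $J$ in component $B$, then
\begin{equation}\label{eq:psi}
\E\Bigl[\sum_B\rho_BM_B\Bigr]=O(\Psi).
\end{equation}

All edges inside cells will be kept. Each edge of $J$ is the heaviest edge of a path between two key nodes, and these paths are internally disjoint. Hence an edge of $J$ is redundant whenever its two key nodes are joined in $H$ by lighter edges. Also, if an edge of $J$ is preset, then so is its entire path.

\emph{Step 2: Territories.} Select each edge of $J$ with probability $1/Z$, and make both ends of every selected edge sources. The number $N_B$ of sources in $B$ has expectation at most $2M_B/Z$.

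Fix a cell. List the edges of its component in the order in which Prim's algorithm, started at that cell, first touches them. The edges incident to the cells visited before the first source form an initial segment of this list, and none of them is selected. Their number is therefore at least $k$ with probability at most $(1-1/Z)^k$. It follows that w.h.p.\ the sources are $s$-dense and all classes have at most $s$ edges, where $s=O(Z\log n)$. It also follows that the number $k$ of edges in the class of any fixed cell satisfies $\E[k^2]=O(Z^2)$, where $k=0$ for a source.

Variant (A) finds the territories with \proc{Merge}, using $O(|E(J)|+n\ell)$ messages.

Variant (B) runs \proc{Flood}, which takes $\tilde O(2^xsh)=\tilde O(T)$ rounds. Each class then numbers its $k$ edges. It compares all pairs among their $k$ weights, and all pairs among the $2k$ cell names at their ends, by $O(1+k^2/Q)$ calls to \proc{Compare} on its spanning tree. The root now knows the class as a multigraph with ordered edges. It computes the MST and broadcasts it as a string of $k$ bits. The expected cost per node is $O(1+\E[k^2]/Q)=O(1)$. By~\eqref{eq:classes}, the territories are now known.

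\emph{Step 3: Border edges.} Every source broadcasts through its territory its name and the color of its key node. This color is the label of the territory. Run \proc{Filter} with $p=Z^{-1/2}$ on the border edges that are not preset, taking the components $B$ as blocks. Of the edges of $J$ we keep the territory edges, the preset border edges, and the edges returned by \proc{Filter}. We delete all others.

By Lemma~\ref{lem:filter} and~\eqref{eq:psi}, the expected cost of this step is
\[
O\bigl(tn+|X|+\Psi\,(Z^{-1/2}+t/Q+t/Z)\bigr).
\]
Substituting the parameters and adding Steps 1 and 2 gives (A) and (B).

\emph{Deleted edges are redundant.} A deleted edge inside a territory is the heaviest edge of its fundamental cycle, which lies in that territory. Now let $e$ be a deleted border edge. Its labels are joined in the label graph by a possibly empty path of lighter border edges. By~\eqref{eq:border}, the ends of $e$ and of these edges are joined to their sources by edges lighter than $e$. The key nodes of two sources with the same label are joined in $H$ by preset edges, which are also lighter than $e$. So $e$ is redundant.

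\emph{The kept edges form a forest.} Suppose the kept edges of $J$ contain a cycle. It lies within one cluster. By~\eqref{eq:border}, the ends of a preset border edge are joined to their sources by preset edges, so such an edge joins territories with equal labels. The edges returned by \proc{Filter} form a forest on the labels, so the cycle uses none of them.

The cycle therefore consists of preset border edges and of territory paths between their ends. Each such path lies in the union of two preset paths to a source. This yields a cycle of preset edges in $H$, a contradiction.
\end{proof}

\subsection{Solving an Instance}

\begin{lemma}\label{lem:solve}
If $m\le n\log n$, the MSF of an instance $H$ can be found w.h.p.\ in $\tilde O(T)$ rounds, with $O(m\ell^2+n\log n\cdot(\log\ell)/\ell)$ expected messages.
\end{lemma}

\begin{proof}
There are three phases. They delete only redundant edges and end with a forest, which must then be the MSF. They make $O(\log n)$ procedure calls, each taking $\tilde O(T)$ rounds.

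\emph{Phase 1: Reaching linear size.} Repeat the following $\lceil\ell\rceil$ times. Let $H'$ be the current graph, with $m'$ edges. Run $\proc{Cluster}(H',1/8)$. Then run variant (A) of \proc{Reduce} with $\beta=1/8$, $F=\emptyset$, and $X$ the set of uncut edges. The resulting forest and the cut edges form the next graph.

By Lemma~\ref{lem:cluster}(b,c), $\E[\Psi]=O((n+m')\log n)$. An iteration therefore costs $O((n+m')\ell^2)$ messages and leaves at most $n+\frac38m'$ edges, both in expectation. The phase costs $O(m\ell^2+n\ell^3)$ expected messages. It leaves a graph $H_0$ whose number $m_0$ of edges satisfies $\E[m_0]=O(n)$. From now on we condition on $H_0$.

\emph{Phase 2: Increasing the scale.} Let $K=\lceil\log^{1/20}n\rceil$, let $I=\lceil\log_KT\rceil=O((\log n)/\ell)$, and let $\beta_i=K^{-i}$. Start with $F_0=\emptyset$ and $X_0=E(H_0)$. For $i=1,\dots,I$ do the following.
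\begin{enumerate}
\item Run $\proc{Cluster}(H_0,\beta_i)$ with fresh random bits. Let $X_i$ be the set of edges of $F_{i-1}\cup X_{i-1}$ that it cuts.
\item Run \proc{Reduce} with $F=F_{i-1}\setminus X_i$, $X=X_{i-1}\setminus X_i$, and $\beta=\beta_i$. Let $F_i$ be the resulting forest.
\end{enumerate}
Put $j=I-i+1$. We use variant (A) if $j\le(\log n)/\ell^2$. Otherwise we use variant (B) with $x=\lceil j\log K\rceil$, which is allowed because $2^x/\beta_i\le2K^{I+1}\le2K^2T$.

The clusterings, and the terms of Lemma~\ref{lem:reduce} that do not involve $\Psi$, cost $O(n+m_0)$ times
\[
\frac{\log n}{\ell^2}\cdot\ell+\sum_{(\log n)/\ell^2<j\le I}\Bigl(1+\frac{\log n}{j\log K}\Bigr)
=O\Bigl(\frac{\log n\,\log\ell}{\ell}\Bigr).
\]

For the other terms, let $\Psi_i$ and $r_i$ denote $\Psi$ and $r$ in iteration $i$, and fix an end $u_e$ of each edge $e$. By Lemma~\ref{lem:cluster}(a), an edge lies in $X_{i-1}$ with probability at most $3\beta_{i-1}=3K\beta_i$. This event is independent of the $i$-th clustering. With Lemma~\ref{lem:cluster}(b) we get
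\[
\E[\Psi_i]\le3K\sum_{e\in E(H_0)}\beta_i\E[r_i(u_e)]+\sum_{v\in V}\beta_i\E[r_i(v)].
\]
All clusterings are computed on the same graph $H_0$, and the intervals $(\beta_i/2,\beta_i)$ are disjoint. So Lemma~\ref{lem:cluster}(c) gives, for every node $v$,
\[
\sum_{i=1}^I\beta_i\E[r_i(v)]\le3I+2(1+\ln n)=O(\log n).
\]
Hence $\sum_i\E[\Psi_i]=O(K(n+m_0)\log n)$. In both variants the coefficient of $\Psi$ is $O(\log^{-1/10}n)$, so these terms contribute $O((n+m_0)\log^{19/20}n)$ messages.

\emph{Phase 3: Finishing.} Run variant (A) of \proc{Reduce} on $F_I$ and $X_I$ with $\beta=\beta_I\le1/T$. As clusters use the components of $H$, with the trees from Definition~\ref{def:instance}. Here $\rho\le T+1$ and $\E[|X_I|]\le3m_0/T$, so $\E[\Psi]=O(n+m_0)$. The expected cost is $O((n+m_0)\ell)$.

Taking the expectation over $H_0$ and adding the three phases proves the lemma.
\end{proof}

\subsection{The Complete Algorithm}

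\begin{theorem}\label{thm:main}
In the synchronous $KT_0$ CONGEST model, with $n$ known and with distinct polynomially bounded integer weights, there is a randomized algorithm that w.h.p.\ computes the MST in $\tilde O(D+\sqrt n)$ rounds. Its expected number of messages is
\[
O\left(\min\left\{m+n\log n,\;\; m(\log\log n)^2+n\log n\cdot\frac{\log\log\log n}{\log\log n}\right\}\right).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:leader}. It suffices to attain the second bound when $m\le(n\log n)/\ell^2$, and the first bound otherwise.

\emph{Sparse networks.} Let $x=\lceil(\log n)/\ell\rceil$. The algorithm has four steps.
\begin{enumerate}
\item Regard $G$ as a minor whose cells are single nodes, and make each node a source with probability $2^x/T$. W.h.p.\ the sources are $s_1$-dense, where $s_1=O(2^{-x}T\log n)\le T$. Run \proc{Flood} with parameter $x$. This takes $\tilde O(T)$ rounds and $O(m\ell)$ messages.

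\item The class edges form an instance with no preset edges, since each class has at most $T$ nodes and has a rooted spanning tree. Solve it by Lemma~\ref{lem:solve}. By~\eqref{eq:classes} this yields the territories, which are subtrees of the MST of depth $O(s_1)$.

\item Take these territories as the cells of a new minor, whose edges are all edges of $G$ between different territories. Make each cell a source with probability $2^{-x}$. W.h.p.\ the new sources are $s_2$-dense, where $s_2=O(2^x\log n)$. Run \proc{Merge}. This takes $\tilde O(s_1s_2)=\tilde O(T)$ rounds and $O(m+nx)$ messages.

\item We now have a spanning forest contained in the MST. A node is chosen in both Step 1 and Step 3 with probability $1/T$, independently of the other nodes. Since $n/T\le T$, a Chernoff bound shows that w.h.p.\ the forest has at most $2T$ trees. Declare its edges preset, and add the same large number to all other weights. This does not change the MST. With its BFS tree, $G$ is now an instance, which we solve by Lemma~\ref{lem:solve}.
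\end{enumerate}
Adding the costs of the four steps gives the second bound.

\emph{Dense networks.} Make each node a source with probability $1/T$ and run \proc{Merge}. This takes $\tilde O(T)$ rounds and $O(m+n\log n)$ messages. The number $N$ of territories has expectation at most $1+n/T$, and $N\le2T$ w.h.p.

We finish with $O(\log n)$ Bor\r{u}vka phases coordinated by the leader, as in~\cite{PRS,Elk20}. In each phase the nodes probe lazily, and each territory finds its lightest edge leaving its current fragment. It sends this edge to the leader along the BFS tree. In reply it learns its new fragment name and whether the edge was added, and it broadcasts this to its nodes. A phase takes $\tilde O(T)$ rounds. Besides the tests it uses $O(n+ND)$ messages, which is $O(n)$ in expectation. The total is $O(m+n\log n)$.
\end{proof}

\section{A Lower Bound for Comparison-Based Algorithms}\label{sec:lb}

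We call an algorithm \emph{comparison-based} if it treats weights as indivisible tokens. A node initially holds the weights of its incident edges. It may compare two weights that it holds, and it may include $O(1)$ of them in a message, after which the recipient holds them too. Everything else, including the timing and remaining contents of messages and the output, depends on the weights only through the outcomes of comparisons. We do not limit the length of these remaining contents.

\begin{theorem}\label{thm:lb}
For every $n=4^d$ with $d\ge2$, there is an $n$-node graph of maximum degree three with the following property. Every comparison-based algorithm that finds its MST with probability at least $2/3$, for every assignment of distinct weights, sends $\Omega(n\log n)$ messages in expectation for some assignment. This holds even if the nodes know the graph, share random bits, and have unlimited time.
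\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lb}}

\paragraph{The Lower Bound Graph}
The nodes are the pairs $(y,p)$ with $y\in\{0,1\}^d$ and \emph{position} $p\in\{0,\dots,2^d-1\}$. A \emph{path edge} joins $(y,p)$ to $(y,p+1)$. For $1\le i\le d$, put $s_i=2^{d-i}$. If $p$ is an odd multiple of $s_i$, and $y$ and $y'$ differ exactly in coordinate $i$, then a \emph{rung of level $i$} joins $(y,p)$ to $(y',p)$. Each position has at most one level, so all degrees are at most three.

Divide the rungs of level $i$ into \emph{groups} according to the coordinates $y_{i+1},\dots,y_d$. There are $2^{d-i}$ groups of level $i$, each with $4^{i-1}$ rungs.

Give the path edges fixed weights, smaller than those of all rungs. Give each group its own interval of weights, with lower levels receiving lower intervals. Within each group, assign the weights in uniformly random order, independently of the other groups.

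After Kruskal's algorithm has handled the levels below $i$, its components are the sets of nodes that agree on $y_i,\dots,y_d$. So the rungs of a group all join the same two components, and different groups of level $i$ join disjoint pairs of components. The MST therefore contains exactly one rung from each group, namely the lightest.

\begin{lemma}\label{lem:far}
A walk between endpoints of two different rungs of the same level-$i$ group takes at least $2s_i$ steps along path edges.
\end{lemma}

\begin{proof}
If the rungs have different positions, these differ by at least $2s_i$. Otherwise the rungs differ in some coordinate $j<i$, so the walk uses a rung of level $j$. The position of that rung is an even multiple of $s_i$. The walk needs at least $s_i$ steps along path edges to reach it, and as many to return.
\end{proof}

\subsubsection{Part 1: The Comparisons That Must Be Made}

In a given execution, link two rungs of a group if some node compares their weights. Call the group \emph{examined} if some connected component of these links contains more than half of its rungs.

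\begin{lemma}\label{lem:examined}
With probability at least $1/3$, over the weights and the random bits, all groups are examined.
\end{lemma}

\begin{proof}
Fix the random bits and the outcomes of all comparisons. This determines the execution and its output. The weight assignments that produce this execution are exactly those consistent with the outcomes. Only comparisons within a group constrain the assignment, so the orders of the components of a group are interleaved uniformly at random. In a group of $k$ rungs, the lightest rung thus lies in a given component $C$ with conditional probability $|C|/k$.

If some group is not examined, the output is therefore correct with conditional probability at most $1/2$. If $q$ is the probability that all groups are examined, then $2/3\le q+(1-q)/2$. Hence $q\ge1/3$.
\end{proof}

\subsubsection{Part 2: The Distance That Weights Must Travel}

\begin{lemma}\label{lem:travel}
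If a group of level $i\ge2$ is examined, its weights are transmitted at least $s_i4^{i-1}/2$ times in total.
\end{lemma}

\begin{proof}
Let $C$ be the large component, and let $U$ be the set of network edges on which some weight of the group is sent. Every holder of a weight is joined within $U$ to an end of the corresponding rung, and two compared weights have a common holder. So some connected subgraph of $U\cup C$ contains all rungs of $C$.

Take a closed walk that traverses each edge of this subgraph twice. It visits $|C|\ge2$ rungs of the group. By Lemma~\ref{lem:far}, it takes at least $2s_i|C|$ steps along path edges, all of which lie in $U$. Therefore $|U|\ge s_i|C|\ge s_i4^{i-1}/2$.
\end{proof}

\subsubsection{Putting Everything Together}

When all groups are examined, the number of transmissions of weights is at least
\[
\sum_{i=2}^{d}2^{d-i}\cdot\frac{2^{d-i}\,4^{i-1}}{2}=\frac{(d-1)\,n}{8}.
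\]
By Lemma~\ref{lem:examined} this happens with probability at least $1/3$. Each message carries $O(1)$ weights, so the expected number of messages is $\Omega(n\log n)$. By averaging, some fixed assignment of weights attains this bound. \qed

\section{Conclusions}

On sparse synchronous networks, a Monte Carlo algorithm can compute the MST in near-optimal time with $o(n\log n)$ expected messages. No comparison-based algorithm can reach this message bound, however long it runs.

The gap between~\eqref{eq:main} and the lower bound $\Omega(m)$ remains open when $m=o(n\log n)$. We do not know whether $O(m+n\log^{1-\varepsilon}n)$ messages suffice for some $\varepsilon>0$, even in polynomial time. Our algorithm also relies on fingerprints, and it would be interesting to know whether a polynomial-time Las Vegas algorithm can go below $n\log n$.

\end{document}
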